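# Self-Consistent Baseline Injection: Sharp Complexity Thresholds for Implicit Imitation from a Single Mentor Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Mentor-Baseline Implicit Imitation Learning (MB-I2L) raises an observer's critic targets toward baselines propagated from one mentor trajectory. Its analysis fixes the behavior policy, whereas during learning that policy follows the critic. We ask how nearly greedy a policy can be made, in polynomial time, for the critic that it induces. We consider finite, fully specified MDPs without entropy regularization. Let ε be the largest amount by which a mentor baseline exceeds the observer's optimal value. An optimal policy, computed without the mentor, is greedy to within ε. With a predefined injection kernel and at least three mentor states, reaching accuracy κε is PPAD-complete for every constant κ < 1. With two mentor states the threshold is exactly ε/2, which we attain in polynomial time when the discount factor and the ratio of the reward bound to ε are fixed. If the kernel comes from the policy's own replay, every κ < 1 is PPAD-hard already for two mentor states and five-step episodes. These lower bounds use stochastic transitions and a constant discount factor that depends on κ. We also give a deterministic ten-state example in which averaging the behavior policy toward the greedy policy diverges for every nonsummable step-size schedule.

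## 1 Introduction

In implicit imitation, an observer uses the experience of a mentor to assist its own reinforcement learning (Price & Boutilier, 2003). MB-I2L (Anonymous, 2027) does so with a single action-free trajectory from a mentor whose embodiment may differ. It attaches the mentor's return-to-go to nearby observer states. It then propagates these values backward along *bridges*, which are observer trajectory segments that make progress along the mentor trajectory.

The theory of MB-I2L fixes two objects: the behavior policy that generates the bridges, and a kernel that weights them. Baseline injection is then a contraction, and the loss of its greedy policy is bounded by the propagated optimism of the baseline. In the implemented method, however, both objects are produced by the learner. A run can settle only at a policy that is greedy for the critic built from its own bridges. We call such a policy *consistent*.

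We therefore ask how far the fixed-point guarantee extends to this setting. If no baseline is optimistic, injection leaves the optimal values unchanged, and every optimal policy is consistent. If baselines are optimistic by at most ε, every optimal policy is consistent to within ε. We determine when this accuracy can be improved by a constant factor. Our contributions are as follows.

- We prove the thresholds in Table 1. In general, no polynomial-time method improves on the policy that ignores the mentor, unless PPAD has polynomial-time algorithms. For two mentor states and a predefined kernel, we give an algorithm that gains a factor of two and show that this factor is optimal.
- We prove hardness at a small constant accuracy for the sampled, clipped target of MB-I2L with its entropy terms removed. We also give an example of divergence that needs no complexity assumption.

**Table 1:** The threshold κ\* for a mentor trajectory with $T$ states. Accuracy κ\*ε is attainable in polynomial time (for the entry 1/2, with the discount factor and $R_{\max}/\varepsilon$ fixed). Every smaller positive constant is PPAD-hard for a suitable constant discount factor.

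| Kernel | Observer MDP | $T=2$ | $T\ge3$ |
|---|---|---|---|
| Predefined | Finite horizon, time in the state | 0 | 0 |
| Predefined | General discounted | 1/2 | 1 |
| Replay | Finite horizon, time in the state | 1 | 1 |

## 2 Preliminaries

### 2.1 Baselines and Bridges

We use the model of Anonymous (2027), restricted to finite MDPs with rational data. The observer has states $\mathcal S$, actions $\mathcal A$, rewards $R$, transitions $P$, a discount factor $\gamma\in(0,1)$, and a terminal state $s_\perp$ of value zero. We write $V^\star$, $Q^\star$ and $\mathcal T^\star$ for its optimal values and Bellman optimality operator. All mentor and observer rewards have absolute value at most $R_{\max}$.

The mentor states are indexed by $0,\dots,T-1$. A map $\xi$ assigns indices to some of the observer states. For an assigned state $s$, the state baseline $b_{\rm V}(s)$ is the mentor's discounted return-to-go from index $\xi(s)$. We set $b_{\rm V}(s_\perp)=0$. On assigned states and $s_\perp$, define
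$$\Gamma(s):=b_{\rm V}(s)-V^\star(s),\qquad \varepsilon:=\max_s\Gamma(s)\ge0 .$$

A bridge that starts at index $m$ ends on entering $B(m):=\{s:\xi(s)>m\}\cup\{s_\perp\}$. Under a stationary behavior policy $\pi$, its action baseline is determined by
$$b^{m,\pi}(s,a)=R(s,a)+\gamma\,\mathbb E_{s'}\big[\mathbf 1\{s'\in B(m)\}\,b_{\rm V}(s')+\mathbf 1\{s'\notin B(m)\}\,W^{m,\pi}(s')\big],\tag{1}$$
where $s'\sim P(\cdot\mid s,a)$ and $W^{m,\pi}(s):=\sum_a\pi(a\mid s)\,b^{m,\pi}(s,a)$. Given a sub-probability kernel $\nu(m\mid s)$, the injected critic $Q_\pi$ is the unique solution of
$$Q(s,a)=(\mathcal T^\star Q)(s,a)+\sum_m\nu(m\mid s)\big(b^{m,\pi}(s,a)-(\mathcal T^\star Q)(s,a)\big)_+ .\tag{2}$$

### 2.2 Kernels and Consistent Policies

A *predefined kernel* is part of the input, as in the original analysis.

We call an MDP *layered* if its horizon is finite and each nonterminal state belongs to one time step. The MB-I2L experiments have this form, since their states include the time. Fix an initial distribution, and discard unreachable states. The bridge in progress at any time starts at the largest index assigned to a state visited so far, including the current one. There is no bridge before the first assigned state.

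The *replay kernel* $\nu_\pi(m\mid s)$ is the probability under $\pi$ that the bridge in progress starts at $m$, given a visit to $s$. At states that $\pi$ never visits, we use the kernel of the uniformly random policy. In the replay setting, Eq. (2) uses $\nu=\nu_\pi$.

**Definition 1** (Consistency). A policy $\pi$ is *$(\delta,\eta)$-consistent* if, at every state $s$, it gives total probability at most $\eta$ to the actions $a$ with
$$Q_\pi(s,a)<\max_{a'}Q_\pi(s,a')-\delta .$$
It is *$\delta$-consistent* if this holds with $\eta=0$.

Our algorithms achieve $\eta=0$, and our lower bounds allow a constant $\eta>0$. The lower bounds thus also cover policies that equal the softmax of their own $Q_\pi$ at a sufficiently small constant temperature.

## 3 Self-Consistent Baseline Injection

We first state the elementary upper bounds, and then treat the two kinds of kernel. Proofs are in Appendix B.

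**Proposition 1** (Elementary upper bounds).

1. For either kind of kernel, every optimal policy of the observer MDP is $\varepsilon$-consistent.
2. For a predefined kernel and any rational $\delta>0$, a $\delta$-consistent policy exists, and finding one is in PPAD.
3. For a predefined kernel and a layered MDP, a $0$-consistent policy can be computed in polynomial time.

### 3.1 Predefined Kernels

**Theorem 1** (Lower bounds for predefined kernels). *Fix either $T\ge3$ and $\kappa\in(0,1)$, or $T=2$ and $\kappa\in(0,1/2)$. There are constants $\gamma<1$, $\eta>0$ and $C$ such that finding a $(\kappa\varepsilon,\eta)$-consistent policy is PPAD-complete for two-action MDPs with discount factor $\gamma$, a predefined kernel, and $0<R_{\max}\le C\varepsilon$.*

**Interpretation.** The ordinary backup assumes that later actions are greedy, whereas the action baseline depends on the actions actually taken. Changing the policy at one state can therefore lower the critic at another, which lets the MDP implement logical negation. With three mentor states, two kinds of bridge can end at nonterminal states, and they can respond in opposite directions to the same decision. With two mentor states, only one kind can. This difference is enough to change the threshold.

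### 3.2 An Optimal Algorithm for Two Mentor States

Let $T=2$ and $\varepsilon>0$. For a function $W$ on the nonterminal states, let $b_W$ be the right-hand side of Eq. (1) with $m=0$ and $W$ in place of $W^{0,\pi}$. Let $Q_W$ solve Eq. (2) with baseline $b_W$ for $m=0$ and no injection for $m=1$. Define the allowed actions and their largest baseline by
$$D_W(s):=\Big\{a:Q_W(s,a)\ge\max_{a'}Q_W(s,a')-\tfrac{\gamma\varepsilon}{2}\Big\},\qquad h_W(s):=\max_{a\in D_W(s)}b_W(s,a).$$

**Algorithm 1** Decreasing bridge values

1. Set $W\leftarrow V^\star+\varepsilon$ and $\tau\leftarrow(1-\gamma)^2\varepsilon/4$.
2. While some state $s$ has $h_W(s)<W(s)-\tau$, choose one such state and set $W(s)\leftarrow h_W(s)$.
3. Return a policy $\pi$, supported on $D_W(s)$ at each $s$, with $W(s)-\tau\le\sum_a\pi(a\mid s)\,b_W(s,a)\le W(s)$.

**Theorem 2** (Accuracy ε/2 for two mentor states). *Let $T=2$ and $\varepsilon>0$. For any predefined kernel and any number of actions, Algorithm 1 is well defined and returns an $(\varepsilon/2)$-consistent policy. It makes $O\big(|\mathcal S|R_{\max}/((1-\gamma)^3\varepsilon)\big)$ updates, and its running time is polynomial in this bound and the input size.*

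The main point is that Step 3 is feasible. Each critic value can only decrease, and by at most $\gamma\varepsilon$ in total. An action that once led another by more than $\gamma\varepsilon/2$ therefore never trails it by more than $\gamma\varepsilon/2$.

### 3.3 Replay Kernels

Including time in the state removes the difficulty for predefined kernels, by Proposition 1. Replay restores it, because early decisions determine the kernel at later states.

**Theorem 3** (Lower bound for replay kernels). *Fix $T\ge2$ and $\kappa\in(0,1)$. There are constants $\gamma<1$, $\eta>0$ and $C$ such that finding a $(\kappa\varepsilon,\eta)$-consistent policy under the replay kernel is PPAD-hard. This holds for layered two-action MDPs with discount factor $\gamma$, episodes of at most five steps, and $0<R_{\max}\le C\varepsilon$. Every instance produced by the reduction has a solution.*

**The sampled target.** Without its entropy terms, the implemented MB-I2L target is
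$$y+\min\{(\hat b-y)_+,\,c_{\rm inc}\},$$
where $y$ is the sampled one-step backup and $\hat b$ is the sampled bridge return. The second term is used only on bridges that end at nonterminal states. For the next result, $Q_\pi$ denotes the fixed point of the expectation of this target under replay from $\pi$.

**Proposition 2** (Lower bound for the sampled target). *Fix rational $\gamma\in(0,1)$ and $c_{\rm inc}>0$. For the sampled target, finding a $(\gamma^3\varepsilon/1300,\,1/100)$-consistent policy is PPAD-hard for layered two-action MDPs with $T=2$ and episodes of at most four steps.*

## 4 Related Work

**Return-based lower bounds on the critic.** Self-imitation learning (Oh et al., 2018) and Monte Carlo Augmented Actor-Critic (Wilcox et al., 2022) raise value estimates toward observed returns. Tang (2020) studies the bias and contraction of such operators, and Abraham et al. (2026) bound the false penalties that multi-step inequalities produce under stochastic dynamics. These analyses, like that of Anonymous (2027), take the data distribution as given. De Farias & Van Roy (2000) study the existence of fixed points when the sampling policy follows the value estimate. We know of no published complexity bound for consistent policies under baseline injection.

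**Equilibrium computation in sequential problems.** PPAD was introduced by Papadimitriou (1994). Stationary equilibria of general-sum stochastic games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023), and hardness extends to coarse correlated equilibria with a single controller (Farina et al., 2026). Coupling through state distributions also causes hardness in mean-field games (Yardim et al., 2024). For one agent, Gan et al. (2023) prove hardness under time-varying discounting. Our instances have one agent, one reward function and geometric discounting, so the difficulty comes from the learning rule.

**Tight inapproximability.** Our reductions start from Pure-Circuit (Deligkas et al., 2022). Testing the product of the action probabilities of many copies is an idea of Deligkas et al. (2023), who use it to obtain tight thresholds for graphical games. Their payoff tables are unrestricted. Here payoffs must arise from Eqs. (1)–(2), where the bridge endpoint sets are nested. This restriction is the reason for the separate threshold at $T=2$.

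## 5 An Example of Divergence

Write $x_i$ for the probability of action 1 at the $i$-th decision state. Let $G(x)$ be the deterministic greedy policy for the critic induced by $x$, with ties resolved toward action 0. Consider the update
$$x^{k+1}=(1-\beta_k)\,x^k+\beta_k\,G(x^k),\qquad \beta_k\in[0,1].\tag{3}$$
This includes policy iteration ($\beta_k=1$) and uniform averaging of past greedy policies.

**Proposition 3** (Divergence under every nonsummable schedule). *For every $\gamma\in(0,1)$, there is a deterministic MDP with ten nonterminal states, three of them decision states, together with a two-state mentor, a predefined kernel and $\varepsilon=1$, that has a unique $0$-consistent policy $x^\ast$. From $x^0=(1,0,0)$, for every choice of step sizes:*

1. *$\|x^k-x^\ast\|_1\ge1/3$ for all $k$;*
2. *every $G(x^k)$ has performance loss at least $\gamma^4/2$ from some state;*
3. *if $\sum_k\beta_k=\infty$, then $x^k$ does not converge.*

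The example embeds a cycle of three negations, as in the three-player game of Jordan (1993). Every critic in it is computed exactly.

## 6 Conclusion

We determined how far the fixed-point guarantee for baseline injection extends when the learner generates its own bridges. In finite MDPs, the efficiently attainable accuracy is in general ε, which requires no use of the mentor. It improves to exactly ε/2 for two mentor states with a predefined kernel. Unless PPAD is tractable, a polynomial convergence guarantee beyond these accuracies requires additional structure or a different update.

## A Notation and Technical Preliminaries

### A.1 Comparison of Critics

Put $M:=R_{\max}/(1-\gamma)$. For a fixed kernel and arbitrary baselines $b=(b^m)_m$, let $Q[b]$ solve Eq. (2) with $b^m$ in place of $b^{m,\pi}$.

**Lemma 1** (Comparison). *$Q[b]$ exists, is unique, and can be computed by linear programming. If $b'\le b+c$ with $c\ge0$, then $Q[b']\le Q[b]+c$. Moreover, $Q[b]\ge Q^\star$, and if $b^m\le Q^\star+c$ for all $m$, then $Q[b]\le Q^\star+c$. In particular,*
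$$Q^\star\le Q_\pi\le Q^\star+\gamma\varepsilon\qquad\text{for every }\pi.\tag{4}$$

*Proof.* The right-hand side of Eq. (2) equals
$$\Big(1-\sum_m\nu(m\mid s)\Big)\mathcal T^\star Q+\sum_m\nu(m\mid s)\max\{\mathcal T^\star Q,\,b^m\}.$$
This operator is monotone in $Q$ and $b$, and is a $\gamma$-contraction in $Q$. Its fixed point is therefore the least $Q$ that is at least its own image. With auxiliary variables for the maxima, this is a linear program of polynomial size.

If $b'\le b+c$, then $Q[b]+c$ is at least its image under the operator for $b'$, which proves the comparison. The operator dominates $\mathcal T^\star$, so $Q[b]\ge Q^\star$. Equality holds when every $b^m$ equals $Q^\star$, and comparison with this case gives the upper bound.

Finally, if $W\le V^\star+\varepsilon$, then the right-hand side of Eq. (1) is at most $Q^\star+\gamma\varepsilon$. The contraction that defines $W^{m,\pi}$ thus preserves the condition $W\le V^\star+\varepsilon$. Hence $b^{m,\pi}\le Q^\star+\gamma\varepsilon$, which gives Eq. (4). ∎

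### A.2 Specifying Instances by Their Value Gaps

In our constructions the mentor receives a single reward of 1 at its last step. Any assignment $\xi$ can be realized by one-dimensional features and neighborhood radius $1/2$. Mentor states with no assigned observer state can be added freely, so it suffices to treat the smallest stated $T$. A state described with one action has two identical actions.

We specify the transitions, the gaps $\Gamma$, and advantages $A(s,a)\le0$ with $\max_aA(s,a)=0$. Let $\Phi=b_{\rm V}-\Gamma$ on assigned states and $\Phi=0$ elsewhere. As in potential-based shaping (Ng et al., 1999), set
$$R(s,a):=\Phi(s)-\gamma\,\mathbb E_{s'}\Phi(s')+A(s,a).$$
Then $\Phi$ solves the Bellman optimality equation, so $V^\star=\Phi$ and the gaps are as specified.

Write $q=Q_\pi-\Phi$ and $w^m=b^{m,\pi}-\Phi$. Write $u(s)=\max_aq(s,a)$ and $\bar w^m(s)=\sum_a\pi(a\mid s)w^m(s,a)$. Equations (1)–(2) become
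$$\begin{aligned}
w^m(s,a)&=A(s,a)+\gamma\,\mathbb E_{s'}\big[\mathbf 1\{s'\in B(m)\}\Gamma(s')+\mathbf 1\{s'\notin B(m)\}\bar w^m(s')\big],\\
\tilde q(s,a)&=A(s,a)+\gamma\,\mathbb E_{s'}u(s'),\\
q(s,a)&=\tilde q(s,a)+\sum_m\nu(m\mid s)\big(w^m(s,a)-\tilde q(s,a)\big)_+ .
\end{aligned}\tag{5}$$
All constructions have $\varepsilon=1$, so $0\le u\le\gamma$ by Eq. (4). Unless stated otherwise, $A=0$. The gaps and advantages will be bounded independently of the instance size, which gives the constant $C$.

### A.3 Pure-Circuit

An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ subject to the following constraints.

- **NOR**$(g,h\to v)$. If $g=h=0$, then $v=1$. If $g=1$ or $h=1$, then $v=0$.
- **PURIFY**$(g\to v,v')$. At least one output is in $\{0,1\}$. If $g\in\{0,1\}$, then both outputs equal $g$.

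Finding a solution is PPAD-complete, even when each node has total degree at most four in the graph that joins gate inputs to gate outputs (Deligkas et al., 2022, Theorem 2.1 and Remark 2).

## B Proofs

### B.1 Proof of Proposition 1

For part 1, let $a$ be optimal at $s$. Equation (4) gives
$$Q_\pi(s,a)\ge V^\star(s)\ge\max_{a'}Q_\pi(s,a')-\gamma\varepsilon .$$

For part 2, use the norm $\|\pi-\pi'\|=\max_s\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1$. Since $|b^{m,\pi}|\le M$, Eq. (1) gives
$$\|W^{m,\pi}-W^{m,\pi'}\|_\infty\le M\|\pi-\pi'\|+\gamma\|W^{m,\pi}-W^{m,\pi'}\|_\infty .$$
By Lemma 1, the map $\pi\mapsto Q_\pi$ is $L$-Lipschitz with $L=M/(1-\gamma)$. It is also computable in polynomial time. Define a map on policies by
$$F(\pi)(a\mid s)\ \propto\ \Big(Q_\pi(s,a)-\max_{a'}Q_\pi(s,a')+\delta/2\Big)_+ .\tag{6}$$
The normalizer is at least $\delta/2$, so $F$ has a Lipschitz constant of polynomial bit length. For a polynomial-time self-map of a rational polytope with such a Lipschitz constant, a point that is moved by at most a given rational amount exists, and finding one is in PPAD (Etessami & Yannakakis, 2010).

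Take $\pi$ with $\|F(\pi)-\pi\|\le\delta/(4L)$. The policy $F(\pi)$ uses only actions that are greedy to within $\delta/2$ for $Q_\pi$, and $\|Q_{F(\pi)}-Q_\pi\|_\infty\le\delta/4$. Hence $F(\pi)$ is $\delta$-consistent.

For part 3, the critic at a given time depends only on the policy at later times. Choosing greedy actions backward in time therefore gives a $0$-consistent policy. ∎

### B.2 Proof of Theorem 1

Membership follows from Proposition 1. We prove hardness first for $T=3$.

**Parameters.** Choose a rational $\sigma>0$ with $14\sigma<1-\kappa$, and set
$$\gamma=1-\sigma,\qquad n=\lceil\sigma^{-1}\ln(1/\sigma)\rceil,\qquad\eta=\frac{\sigma}{4n},$$
$$k_0=\frac1{\gamma(\gamma\sigma)^n},\qquad k_1=\frac1{\gamma^3\sigma},\qquad K=\max\{k_0,k_1\},\qquad\lambda=\frac{\sigma}{2n(3+4nK)} .$$

**Assigned states.** Only the following four states are assigned.

| State | Index | $\Gamma$ | Successor |
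|---|---|---|---|
| $e$ | 2 | $1$ | $s_\perp$ |
| $f_0$ | 1 | $-k_0/\lambda$ | $s_\perp$ |
| $f_1$ | 1 | $0$ | $f_2$ |
| $f_2$ | 2 | $-k_1/\lambda$ | $s_\perp$ |

A bridge from index 0 is thus penalized for entering $f_0$ but not $f_1$. A bridge from index 1 is penalized for entering $f_1$ but not $f_0$.

**Decision states.** Each circuit node $g$ has decision states $d_{g,1},\dots,d_{g,n}$, and we put $d_{g,n+1}:=f_0$. At $d_{g,i}$, action $a\in\{0,1\}$ leads with probability $1-\sigma$ to a *signal state* $s_g^a$, specified below. With probability $\sigma$, action 0 leads to $f_1$ and action 1 leads to $d_{g,i+1}$.

Let $x_{g,i}=\pi(1\mid d_{g,i})$, and define
$$P_g=\prod_{i=1}^nx_{g,i},\qquad S_g=\frac1n\sum_{1\le i\le j\le n}(\gamma\sigma)^{j-i}\Big(\prod_{i\le l<j}x_{g,l}\Big)(1-x_{g,j}).$$
Keeping only the terms $i=j$ gives the lower bound below, and summing a geometric series gives the upper bound:
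$$\frac1n\sum_j(1-x_{g,j})\le S_g\le\frac2n\sum_j(1-x_{g,j}).\tag{7}$$

**Readers.** A *reader* $\rho$ has a type $m\in\{0,1\}$ and nonnegative weights $c(d)$ on decision states, with total at most $2n$. It moves to $d$ with probability $\lambda c(d)$, and otherwise to $e$. We set $\nu(m\mid\rho)=1$. The kernel is zero at all states other than readers.

A type-0 reader with weight $c$ on $d_{g,1}$ has *load* $cP_g$. A type-1 reader with weight $c/n$ on each $d_{g,i}$ has load $cS_g$. Loads add when weights are added. The *signal* of a reader is $(1-\text{load})_+$.

The signal states are chosen to have the following signals.

| Output node | Action 0 | Action 1 |
|---|---|---|
| $v$ in NOR$(g,h\to v)$ | $\max\{(1-S_g)_+,(1-S_h)_+\}$ | $(1-P_g-P_h)_+$ |
| $v$ in PURIFY$(g\to v,v')$ | $(1-P_g/\sigma)_+$ | $(1-S_g)_+$ |
| $v'$ in PURIFY$(g\to v,v')$ | $(1-P_g)_+$ | $(1-2nS_g)_+$ |

The maximum is implemented by a state whose two actions lead to two readers. Every other signal state is a reader. All total weights are at most $2n$, since $1/\sigma\le n$. The MDP has a constant number of states per node.

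Before verifying the gates, we show that the critic reproduces these signals.

**Lemma 2** (Signal approximation). *For every policy, $q(d_{v,i},a)$ is within $5\sigma$ of the signal of $s_v^a$.*

*Proof of Lemma 2.* Let $X$ be the maximum of $|\bar w^m(\rho)|$ over all readers $\rho$ and both $m\in\{0,1\}$.

A trajectory from a decision state $d$ either enters a signal state, or follows its chain of decision states to $f_0$ or $f_1$. The first kind contributes at most $X$ in absolute value to $\bar w^m(d)$. Denote the contribution of the second kind by $Z^m(d)$. Then $|Z^m(d)|\le K/\lambda$. Summing over the paths along the chain gives
$$\gamma\lambda\,Z^0(d_{g,1})=-P_g,\qquad\frac{\gamma\lambda}{n}\sum_iZ^1(d_{g,i})=-S_g .\tag{8}$$

By Eq. (5), $X\le1+2n\lambda(K/\lambda+X)$. Since $2n\lambda\le1/2$, we obtain $X\le2+4nK$, and hence $2n\lambda(1+X)\le\sigma$.

For a reader $\rho$ of type $m$, Eq. (8) now gives
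$$|w^m(\rho)-(1-\text{load})|\le(1-\gamma)+2n\lambda+2n\lambda X\le2\sigma .$$
Since $u(e)=0$, we also have $0\le\tilde q(\rho)\le2n\lambda\le\sigma$. Therefore $u(\rho)=\max\{\tilde q(\rho),w^m(\rho)\}$ is within $2\sigma$ of its signal.

The state that implements a maximum adds an error of at most $\sigma$, from discounting. Finally, $q(d_{v,i},a)$ equals $(1-\sigma)^2u(s_v^a)$ plus a term in $[0,\sigma]$, which adds an error of at most $2\sigma$. ∎

**Decoding.** Let $\pi$ be $(\kappa,\eta)$-consistent. Give node $g$ the value 1 if every $x_{g,i}\ge1-\eta$, the value 0 if every $x_{g,i}\le\eta$, and $\bot$ otherwise.

Suppose that the signal of $s_v^a$ is at least $1-2\sigma$ and that of $s_v^{1-a}$ is at most $2\sigma$. By Lemma 2, action $a$ leads by at least $1-14\sigma>\kappa$ at every $d_{v,i}$. Hence $v$ has value $a$, and we say that it is *forced* to $a$.

Equation (7) yields four facts.

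- (a) If $g=1$, then $P_g\ge1-n\eta\ge1-\sigma$ and $S_g\le2\eta=\sigma/(2n)$.
- (b) If $g=0$, then $P_g\le\eta^2\le\sigma^2$ and $S_g\ge1-\sigma$.
- (c) If $P_g\ge\sigma$, then $\sum_j(1-x_{g,j})\le-\ln P_g\le n\sigma$, so $S_g\le2\sigma$.
- (d) If $P_g\le\sigma$, then $\sum_j(1-x_{g,j})\ge1-P_g\ge1/2$, so $S_g\ge1/(2n)$.

Consider a NOR gate. If both inputs are 0, then (b) forces the output to 1. If either input is 1, then (a) forces the output to 0.

Consider a PURIFY gate. If $P_g\ge\sigma$, then (c) forces $v$ to 1. If $P_g\le\sigma$, then (d) forces $v'$ to 0. So at least one output is in $\{0,1\}$. If $g=1$, the first case applies, and (a) also forces $v'$ to 1. If $g=0$, the second case applies, and (b) also forces $v$ to 0. The decoded values therefore solve the circuit.

**Two mentor states.** Now choose $12\sigma<1/2-\kappa$. Replace every type-0 reader by a type-1 reader that moves to $e$ or $s_\perp$ with probability $1/2$ each. Its value is $\gamma/2$, and we define its signal to be $1/2$. Lemma 2 still holds. Mentor state 0 is now unused, so we delete it and renumber.

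Each row of the signal table has exactly one entry that was replaced. In every forcing case above, the remaining entry is at least $1-2\sigma$ or at most $2\sigma$, in the same direction as before. The required action thus leads by at least $1/2-2\sigma-10\sigma>\kappa$, and the same decoding solves the circuit. ∎

### B.3 Proof of Theorem 2

A bridge from index 1 can end only at $s_\perp$. Hence $b^{1,\pi}$ is the ordinary action value of $\pi$, which is at most $Q^\star$, and its term in Eq. (2) vanishes. It follows that $Q_\pi=Q_W$ for $W=W^{0,\pi}$.

**Termination.** The function $W$ only decreases. It stays above $-M$, because $W\ge-M$ implies $b_W\ge-M$. Each update lowers one entry by more than $\tau$, so there are at most $|\mathcal S|(2M+\varepsilon)/\tau$ updates. Since $\varepsilon\le2M$, this is the stated bound.

Each update requires one linear program. The new entry is an affine function of the old entries with fixed rational coefficients, so bit lengths remain polynomial.

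Throughout, $W\le V^\star+\varepsilon$, so $b_W\le Q^\star+\gamma\varepsilon$. By Lemma 1, $Q_W$ is monotone in $W$ and satisfies
$$Q^\star\le Q_W\le Q^\star+\gamma\varepsilon .\tag{9}$$

**Feasibility of Step 3.** Let $W$ be the final function. We claim that every state $s$ has an action in $D_W(s)$ whose baseline $b_W$ is at most $W(s)$.

If $s$ was never updated, then $b_W(s,\cdot)\le V^\star(s)+\varepsilon=W(s)$, and the claim holds.

Otherwise, let $W'\ge W$ be the function just before the last update of $s$. Then $W(s)=h_{W'}(s)$, so
$$b_W(s,a'')\le b_{W'}(s,a'')\le W(s)\qquad\text{for every }a''\in D_{W'}(s).$$
It suffices to show that $D_W(s)$ and $D_{W'}(s)$ intersect. Let $a$ maximize $Q_W(s,\cdot)$, and let $a'$ maximize $Q_{W'}(s,\cdot)$. If $a\in D_{W'}(s)$, we are done. If not, then Eq. (9) and monotonicity give
$$Q_W(s,a')\ \ge\ Q_{W'}(s,a')-\gamma\varepsilon\ >\ Q_{W'}(s,a)-\frac{\gamma\varepsilon}2\ \ge\ Q_W(s,a)-\frac{\gamma\varepsilon}2 .$$
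Thus $a'\in D_W(s)$, which proves the claim.

At termination, $h_W(s)\ge W(s)-\tau$. If $h_W(s)\le W(s)$, play an action that attains $h_W(s)$. Otherwise, mix that action with the one from the claim so that the mean baseline equals $W(s)$.

**Accuracy.** The map $W\mapsto\sum_a\pi(a\mid\cdot)\,b_W(\cdot,a)$ is a $\gamma$-contraction with fixed point $W^{0,\pi}$. It moves the final $W$ by at most $\tau$, so $\|W-W^{0,\pi}\|_\infty\le\tau/(1-\gamma)$. Lemma 1 then gives $\|Q_W-Q_\pi\|_\infty\le\tau/(1-\gamma)$. Every action used by $\pi$ is therefore greedy for $Q_\pi$ to within
$$\frac{\gamma\varepsilon}2+\frac{2\tau}{1-\gamma}=\frac\varepsilon2 .$$
∎

### B.4 Proof of Theorem 3

**Parameters.** Choose a rational $\sigma>0$ with $10\sigma<1-\kappa$, and set
$$\gamma=1-\sigma,\quad\eta=\frac{\sigma^5}2,\quad p=\frac\sigma8,\quad\mu=\frac{p\sigma^5}4,\quad\lambda=\sigma\mu,\quad K=\frac1{\gamma^2\sigma\lambda}.$$
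Take a circuit of degree at most four. Set $\theta_v=\sigma^2$ if $v$ is the second output of a PURIFY gate, and $\theta_v=\sigma^4$ otherwise.

**States.** States $e$ and $f$ have index 1, have gaps $1$ and $-K$ respectively, and lead to $s_\perp$. We use a separate copy at each time step where one is needed. Each node $v$ has the following states.

| Time | States | Assignment |
|---|---|---|
| 0 | decision state $d_v$ | none |
| 1 | readers $\rho_v^0,\rho_v^1$ | index 0, $\Gamma=0$ |
| 2 | relays $\ell_v^0,\ell_v^1$ | none |
| 3 | sensors $z_v^+,z_v^-$ | none |

For a PURIFY output, write $(z_v^1,z_v^0)=(z_v^+,z_v^-)$. For a NOR output, write $(z_v^1,z_v^0)=(z_v^-,z_v^+)$.

A *lane* to a state is a new deterministic path that reaches it at its time step. In a *marked* lane, the last state before the target has index 0 and gap 0. No other lane state is assigned.

**Transitions.** Any probability not listed leads to $s_\perp$.

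- At $d_v$, action $a$ leads to $\rho_v^a$ with probability $1-\sigma$. In addition, for each node $v'$ that has $v$ as an input, action 1 enters a marked lane to $z_{v'}^+$ with probability $p$, and an unmarked lane to $z_{v'}^-$ with probability $p$. These probabilities total at most $8p=\sigma$.
- The reader $\rho_v^a$ leads to $\ell_v^a$ with probability $\lambda$, and otherwise to $e$.
- At $\ell_v^a$, action 1 leads to $z_v^a$ with probability $1-\sigma$. Action 0 leads to $z_v^{1-a}$ with probability $1-\sigma$, and to $f$ with probability $\sigma$.
- Each sensor leads to $e$.

The initial distribution is proportional to the following weights. Each $d_v$ has weight 1. An unmarked lane to each relay has weight $\mu$. An unmarked lane to $z_v^+$ and a marked lane to $z_v^-$ each have weight $p\theta_v$.

Relays and sensors are visited under every policy. At each other state, all visits have the same bridge start, or all have none. Hence $\nu_\pi$ and $Q_\pi$ are continuous in $\pi$. By Brouwer's theorem, the map in Eq. (6) with $\delta=\kappa$ has a fixed point, and this point is $\kappa$-consistent.

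**Sensors.** Let $x_v=\pi(1\mid d_v)$, and let $y_v$ be the sum of $x_g$ over the inputs $g$ of $v$. We measure visits in units of the initial weights.

The sensor $z_v^+$ receives weight $py_v$ through marked lanes and $p\theta_v$ through an unmarked lane. For $z_v^-$ the roles are reversed. Each sensor also receives weight at most $2(\mu+\lambda)\le4\mu\le\sigma p\theta_v$ from the relays. Therefore
$$\Big|\nu_\pi(0\mid z_v^+)-\frac{y_v}{y_v+\theta_v}\Big|\le\sigma,\qquad\Big|\nu_\pi(0\mid z_v^-)-\frac{\theta_v}{y_v+\theta_v}\Big|\le\sigma .$$

At a sensor $z$, Eq. (5) gives $u(z)=\gamma\,\nu_\pi(0\mid z)$. If $y_v\ge\theta_v/\sigma$, then $u(z_v^+)\ge1-3\sigma$ and $u(z_v^-)\le3\sigma$. If $y_v\le\sigma\theta_v$, the same bounds hold with the two sensors exchanged.

**From sensors to decisions.** Let $\pi$ be $(\kappa,\eta)$-consistent, and suppose that $u(z_v^a)\ge1-3\sigma$ and $u(z_v^{1-a})\le3\sigma$. We show that $\pi(a\mid d_v)\ge1-\eta$.

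At a relay, $\nu_\pi(0\mid\ell)\le\lambda/\mu=\sigma$, so injection adds at most $\sigma$. Each action value is then within $2\sigma$ of the value of the sensor to which that action leads. The better action thus leads by at least $1-10\sigma>\kappa$, and consistency gives
$$\pi(1\mid\ell_v^a)\ge1-\eta,\qquad\pi(1\mid\ell_v^{1-a})\le\eta .$$

At a reader $\rho$, the kernel is concentrated on index 0. If its relay plays action 1 with probability $x$, then
$$w^0(\rho)=\gamma(1-\lambda)+\gamma^3\lambda(1-\sigma)-(1-x),\qquad0\le\tilde q(\rho)\le\lambda .$$
Hence $|u(\rho)-x|\le2\sigma$.

There is no injection at $d_v$, and each of its action values is within $2\sigma$ of the value of the corresponding reader. Action $a$ therefore leads by at least $1-2\eta-8\sigma>\kappa$, as required.

**Decoding.** Give $v$ the value 1 if $x_v\ge1-\eta$, the value 0 if $x_v\le\eta$, and $\bot$ otherwise.

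If all inputs of $v$ are 0, then $y_v\le2\eta\le\sigma\theta_v$. If some input is 1, then $y_v\ge1/2\ge\theta_v/\sigma$. This verifies the NOR gates, and the PURIFY gates with input 0 or 1.

For an arbitrary PURIFY input $g$, there are two cases. If $x_g\ge\sigma^3$, the first output is 1. If $x_g\le\sigma^3$, the second output is 0. The decoded values therefore solve the circuit. ∎

### B.5 Proof of Proposition 2

Take a circuit of degree at most four, and let $\theta=\eta=1/100$. We use $e$ and the lanes of Appendix B.4. Each node $v$ has an unassigned decision state $d_v$ at time 0 and an unassigned sensor $z_v$ at time 2, which leads to $e$. Each $d_v$ has initial weight 1, as does an unmarked lane to each $z_v$.

At $d_v$, action 1 enters a marked lane to $z_v$ with probability $1-\theta$. Let $r_v=1$ for a PURIFY output and $r_v=0$ for a NOR output. With probability $\theta$, action $r_v$ enters an unmarked lane to the sensor of a uniformly chosen input of $v$. All remaining probability leads to $s_\perp$.

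Every bridge from index 0 is deterministic and ends at $e$, and every increment is at most $\varepsilon$. After all rewards are scaled so that $\varepsilon\le c_{\rm inc}$, the sampled target therefore gives the same critic as Eq. (2). We compute in units of $\varepsilon$.

Let $x_v=\pi(1\mid d_v)$ and $\nu_v=\nu_\pi(0\mid z_v)$. For some $r\in[0,4\theta]$,
$$\nu_v=\frac{(1-\theta)x_v}{(1-\theta)x_v+1+r}.$$
Thus $x_v\le\eta$ implies $\nu_v\le0.01$, and $x_v\ge1-\eta$ implies $\nu_v\ge0.47$.

The marked lane to $z_v$ has value $\gamma^2$, and an unmarked lane to $z_v$ has value $\gamma^2\nu_v$. With $\bar\nu_v$ the mean of $\nu_g$ over the inputs $g$ of $v$, we obtain
$$q(d_v,a)=A(d_v,a)+a(1-\theta)\gamma^3+\mathbf 1\{a=r_v\}\,\theta\gamma^3\bar\nu_v .$$
Choose the advantages so that
$$q(d_v,r_v)-q(d_v,1-r_v)=\theta\gamma^3(\bar\nu_v-t_v),$$
where $t_v=1/8$ for a NOR output, and $t_v=1/6$ and $1/3$ for the two outputs of a PURIFY gate.

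Decode as in Appendix B.4. Whenever a gate prescribes an output value, $\bar\nu_v$ is on the required side of $t_v$ by at least $1/12$. For an arbitrary PURIFY input $g$, the first output has this margin if $\nu_g\ge1/4$, and the second has it if $\nu_g\le1/4$. In each case the required action leads by at least $\theta\gamma^3/12>\gamma^3/1300$. The decoded values therefore solve the circuit. ∎

### B.6 Proof of Proposition 3

**Construction.** For $i\in\mathbb Z_3$, take an unassigned decision state $d_i$, a state $\rho_i$ of index 0, and a state $c_i$ of index 1. The states $\rho_i$ and $c_i$ have gap 0. Add a state $e$ of index 1 and gap 1. The forced transitions are
$$\rho_i\to d_i,\qquad c_i\to\rho_{i-1},\qquad e\to s_\perp .$$
At $d_i$, action 1 leads to $e$ and has advantage 0. Action 0 leads to $c_i$ and has advantage $-\alpha$, where $\alpha=\gamma^4/2$. Set $\nu(0\mid\rho_i)=1$, and let the kernel vanish elsewhere.

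Equation (5) gives $q(d_i,1)=0$ and
$$q(d_i,0)=-\alpha+\gamma^3\max\big\{u(d_{i-1}),\ \gamma x_{i-1}-\alpha(1-x_{i-1})\big\}.$$
Since $u\le\gamma$, we have $u(d_i)\le-\alpha+\gamma^4=\alpha$ for every $i$. Hence $-\alpha+\gamma^3u(d_{i-1})<0$, and $q(d_i,0)$ has the sign of $x_{i-1}-\bar x$, where
$$\bar x=\frac{1+\gamma^3}{2+\gamma^3}\in\Big(\frac12,\frac23\Big).$$

If a $0$-consistent policy has $x_{i-1}>\bar x$, then $x_i=0$, then $x_{i+1}=1$, and then $x_{i-1}=0$, which is a contradiction. The case $x_{i-1}<\bar x$ is symmetric. Thus $x^\ast=(\bar x,\bar x,\bar x)$ is the unique $0$-consistent policy.

**Dynamics.** Call coordinate $i$ *high* if $x_i\ge\bar x$, and *low* otherwise. In Eq. (3), coordinate $i$ moves toward 0 if $i-1$ is high, and toward 1 if $i-1$ is low.

Suppose that the coordinates are not all on the same side, as is true of $x^0$. Then exactly two coordinates are on the opposite side from their predecessors, one high and one low. The high one moves toward 1 and the low one toward 0. Both keep their sides, so the supposition is preserved.

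Multiplying all three distances from $\bar x$ by $1-\beta_k$, the update then adds $\beta_k(1-\bar x)$ and $\beta_k\bar x$ to the distances of these two coordinates. It subtracts at most $2\beta_k/3$ from the distance of the third. Therefore
$$\|x^{k+1}-x^\ast\|_1\ge(1-\beta_k)\,\|x^k-x^\ast\|_1+\beta_k/3 .$$
Since $\|x^0-x^\ast\|_1\ge1/3$, part 1 follows.

Some coordinate is always high, so $G(x^k)$ always takes action 0 at some $d_i$. Its loss from that state is at least $\alpha$, which proves part 2.

For part 3, suppose that $\sum_k\beta_k=\infty$ and $x^k\to x$. By part 1, some $x_{i-1}\ne\bar x$. Coordinate $i$ then eventually has a constant target, and converges to it. Repeating this argument around the cycle gives the same contradiction as above. ∎

## C Discussion and Limitations

The lower bounds concern reaching a fixed point of the learning rule. They do not make it hard to obtain a high return, since a fully specified MDP can be solved by linear programming. Indeed, every policy is optimal in the instances of Theorems 1 and 3. Proposition 3 shows separately that failure to settle can be accompanied by persistently suboptimal greedy policies.

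The sharp thresholds are worst-case statements and require consistency at every state. Their instances use stochastic transitions, a discount factor near 1, and some baselines whose pessimism is a large constant multiple of ε. This is permitted by the MB-I2L analysis, which restricts only optimism. We have not determined the thresholds for deterministic dynamics, or when pessimism is also bounded by ε.

For the sampled target we prove hardness at a small constant accuracy, without a matching algorithm. We do not analyze the learned entropy-to-go term or function approximation.
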